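# Transportation and Inventory Planning with Capacitated Vehicles: A Short Proof via Cumulative Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-echelon lot-sizing with concave costs, time-invariant vehicle capacities, and zero initial and final inventories. Kulkarni and Bansal showed that, with one capacitated vehicle in each echelon, a $T$-period instance can be solved in $O(T^{10})$ time. We give a short, self-contained proof that yields $O(T^9)$, where time counts arithmetic operations and cost evaluations. In terms of cumulative shipments, every constraint bounds a difference of two quantities. At an extreme point, each cumulative shipment is therefore a cumulative demand plus a bounded integer combination of the capacities, and one forward recursion over these values solves the problem. The proof needs no decomposition of the horizon, network flow theory, or planarity. It also improves the bounds for the three generalizations studied by Kulkarni and Bansal, and it extends to any fixed number of echelons and vehicles.

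*Key words:* two-echelon lot-sizing, capacitated vehicles, cumulative quantities, difference constraints, dynamic programming

---

## 1. Introduction

A product in a serial supply chain travels from a supplier to a warehouse and then to a retailer. Economies of scale favor large shipments, holding costs favor small ones, and vehicle capacities limit both legs of the journey. Choosing all shipments jointly over a finite horizon is the two-echelon lot-sizing (2-ELS) problem. Following Kulkarni and Bansal, we call the first leg *production*, the second leg *transportation*, and each machine or vehicle a *module*.

Van Hoesel et al. (2005) asked whether 2-ELS is polynomially solvable when both legs have stationary capacities. A positive answer follows from a theorem of Ahmed et al. (2016) on flows in grids, which gives an $O(T^{25})$ bound. Kulkarni and Bansal obtained $O(T^{10})$ through a detailed analysis of optimal plans. We show that a change of variables makes the structural analysis in both papers unnecessary for this problem.

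### 1.1. Problem Definition and Contributions

Let $d_t\ge 0$ be the demand in period $t\in\mathcal T:=\{1,\dots,T\}$. Echelon $e\in\{1,2\}$ is supplied by $n_e\ge1$ modules with time-invariant capacities $C^{e,i}\in(0,\infty]$. In period $t$, module $i$ of echelon $e$ carries $x_t^{e,i}$ units and has setup variable $y_t^{e,i}$. The echelon ends the period with inventory $s_t^e$. The problem is

$$
\text{Minimize }\ \sum_{t\in\mathcal T}\sum_{e}\Big(h_t^e(s_t^e)+\sum_{i=1}^{n_e}\big(q_t^{e,i}y_t^{e,i}+p_t^{e,i}(x_t^{e,i})\big)\Big) \tag{$\mathcal P$}
$$

subject to the following constraints for all $t,e,i$, where $x_t^e:=\sum_i x_t^{e,i}$ and $x_t^3:=d_t$:

$$s_{t-1}^e+x_t^e=s_t^e+x_t^{e+1}, \tag{1a}$$

$$0\le x_t^{e,i}\le C^{e,i}y_t^{e,i},\qquad y_t^{e,i}\in\{0,1\}, \tag{1b}$$

$$s_t^e\ge0,\qquad s_0^e=s_T^e=0. \tag{1c}$$

The functions $p_t^{e,i}$ and $h_t^e$ are real-valued and concave. If $C^{e,i}=\infty$, the upper bound in (1b) means that a positive shipment requires a setup. Modules of capacity zero carry nothing and are omitted. Each arithmetic operation, comparison, and evaluation of a cost function takes unit time.

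Kulkarni and Bansal study four cases of $\mathcal P$:

1. **2-ELS-PCTC:** one capacitated module in each echelon.
2. **2-ELS-PC2TC:** one capacitated module for production and two for transportation.
3. **2-ELS-2PCTC:** two capacitated modules for production and one for transportation.
4. **2-ELS-PCTC-O:** one capacitated module and one uncapacitated (outsourcing) module in each echelon.

**Contributions.** We prove their main theorem, which concerns 2-ELS-PCTC, with one lemma and one recursion. The same argument covers the other three cases. We make no additional assumptions, and all four exponents decrease (Table 1).

| Problem | Kulkarni and Bansal | This article |
|---|---|---|
| 2-ELS-PCTC | $O(T^{10})$, their Theorem 2 | $O(T^{9})$ |
| 2-ELS-PC2TC | $O(T^{13})$, their Theorem 3 | $O(T^{12})$ |
| 2-ELS-2PCTC | $O(T^{16})$, their Theorem 4 | $O(T^{12})$ |
| 2-ELS-PCTC-O | $O(T^{13})$, their Theorem 5 | $O(T^{10})$ |
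| Two arbitrary modules in each echelon | – | $O(T^{15})$ |

**Table 1.** Running times for cases of Problem $\mathcal P$.

### 1.2. Key Features of the Proof

The proof asks only which *values* a cumulative shipment can take at an extreme point. It never asks which vehicles are partly loaded or when an inventory runs out, so no case analysis arises. The algorithm then searches all feasible plans that use these values, whether or not they are extreme. Its state consists of the period and two numbers.

**Organization.** Section 2 discusses earlier work and compares the proofs. Section 3 treats 2-ELS-PCTC, Section 4 treats its generalizations, and Section 5 concludes. The operation counts are in the appendices.

## 2. Literature Review

**Single-Echelon Problems.** Florian and Klein (1971) solved the problem with a stationary capacity and concave costs in $O(T^4)$ time. They used the fact that an extreme plan has at most one partly loaded period between consecutive periods with zero inventory. With time-varying capacities the problem is NP-hard (Florian et al. 1980).

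Dynamic programming over a precomputed set of cumulative production levels appears in Kırca (1990). Mehiri et al. (2026) develop this idea systematically, with levels formed from a cumulative demand and sums of production bounds. Our set of levels is a two-echelon analogue of theirs. Their derivation rests on the single-echelon property above, which we do not use.

**Multi-Echelon Problems.**

*Uncapacitated Transportation.* Zangwill (1969) solved the serial problem without capacities. For two echelons with capacitated production, Kaminsky and Simchi-Levi (2003) gave an $O(T^8)$ algorithm under assumptions on the costs. Van Hoesel et al. (2005) and Hwang et al. (2016) obtained $O(T^7)$ and $O(T^6)$, and Sargut and Romeijn (2007) added subcontracting.

*Capacitated Transportation.* Goisque and Rapine (2017) treated identical capacities in the two echelons. We know of two earlier proofs for arbitrary stationary capacities.

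Kulkarni and Bansal split an extreme plan into subplans, and each subplan into blocks of four types. A subplan has at most one fractional production period, and a block has at most one fractional transportation period. Their algorithm has three nested levels: recursions within a block, a shortest path over blocks, and a shortest path over subplans.

The proof closest to ours is that of Ahmed et al. (2016, Theorem 3.1). They consider concave-cost flows in a grid with $T$ columns, $R$ rows, $K$ distinct finite capacities, and sources and sinks in at most two rows. For fixed $R$ and $K$ their bound is $O(T^{4KR+4R-4K-3})$. Problem 2-ELS-PCTC has $R=3$ and $K\le2$, which gives $O(T^{25})$.

Their strategy, which we share, is to list candidate values built from demand sums and multiples of the capacities, and then to optimize period by period. To obtain the list, they characterize extreme flows by spanning trees and express each arc flow through a cut of the tree. They then use a topological lemma on crossing paths to identify the demands on each side of the cut. In cumulative variables, one perturbation replaces all three steps. Each candidate value also involves just one cumulative demand. This shorter list, together with updating one echelon at a time, brings the exponent below ten.

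**Origin of the Tools.** The individual tools are classical. Cumulative shipment minus cumulative demand is the echelon stock of Clark and Scarf (1960). The perturbation in Lemma 1 is the standard argument for vertices of a system of difference constraints, and here it can be viewed as the planar dual of the argument of Ahmed et al. Minimizing over one variable at a time is standard in nonserial dynamic programming (Bertelè and Brioschi 1972). Our contribution is the proof that results from combining them.

## 3. Exact Algorithm for 2-ELS-PCTC

In this section we drop the module index and write $C_p$ and $C_r$ for the finite production and transportation capacities.

### 3.1. Cumulative Quantities and Extreme Points

We first eliminate the setup variables. With the best choice of $y_t^e$, shipping $x$ units costs

$$
c_t^e(x):=\begin{cases}p_t^e(x)+q_t^e, & x>0,\\ p_t^e(0)+\min\{0,q_t^e\}, & x=0.\end{cases}
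$$

This function is concave, because it agrees with the concave function $p_t^e+q_t^e$ except at the endpoint $0$, where it is no larger.

For $t=0,\dots,T$, define cumulative production, transportation, and demand by

$$
X_t:=\sum_{\tau=1}^t x_\tau^1,\qquad Y_t:=\sum_{\tau=1}^t x_\tau^2,\qquad D_t:=\sum_{\tau=1}^t d_\tau .
$$

Given zero initial inventories, (1a) is equivalent to $s_t^1=X_t-Y_t$ and $s_t^2=Y_t-D_t$. The problem is therefore to minimize

$$
\sum_{t\in\mathcal T}\Big(c_t^1(X_t-X_{t-1})+c_t^2(Y_t-Y_{t-1})+h_t^1(X_t-Y_t)+h_t^2(Y_t-D_t)\Big)
$$

over the polytope $Q$ defined by

$$0\le X_t-X_{t-1}\le C_p,\qquad t\in\mathcal T, \tag{2a}$$

$$0\le Y_t-Y_{t-1}\le C_r,\qquad t\in\mathcal T, \tag{2b}$$

$$X_t-Y_t\ge0,\quad Y_t-D_t\ge0,\qquad t\in\mathcal T, \tag{2c}$$

$$X_t-D_t=0,\quad Y_t-D_t=0,\qquad t\in\{0,T\}. \tag{2d}$$

The objective is concave, and every point of $Q$ is a convex combination of its finitely many extreme points. Hence, if $Q$ is nonempty, some extreme point is optimal.

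**Definition 1.** The set of *levels* is

$$
S:=\big\{D_u+aC_p+bC_r:\ u\in\{0,\dots,T\},\ \ a,b\in\{-T,\dots,T\}\big\}.
$$

**Lemma 1.** *At every extreme point of $Q$, all $X_t$ and $Y_t$ belong to $S$.*

*Proof.* Fix an extreme point. Form a graph with one node for each of the $3(T+1)$ symbols $X_t,Y_t,D_t$. Each constraint in (2) concerns the difference of two symbols. Join two nodes if some constraint on their difference holds with equality.

Suppose that a connected component $W$ contains no node $D_u$. Add $\varepsilon$ to every variable in $W$. A constraint with both or neither of its symbols in $W$ is unaffected. A constraint with exactly one symbol in $W$ is a strict inequality at our point, so it still holds when $|\varepsilon|$ is small. Both signs of $\varepsilon$ thus give points of $Q$, which contradicts extremality.

Consequently, every node is reached from some $D_u$ by a simple path. Along an edge, the value changes by $0$ or $\pm C_p$ if the edge comes from (2a), by $0$ or $\pm C_r$ if it comes from (2b), and by $0$ otherwise. The graph has at most $T$ edges of each of the first two kinds, so the value at the end of the path lies in $S$. ∎

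### 3.2. Computing Optimal Costs over the Levels

A *$t$-period plan* is a sequence $(X_0,Y_0),\dots,(X_t,Y_t)$ in $S\times S$ that starts at $(0,0)$ and satisfies (2a)–(2c) in periods $1,\dots,t$. For $X,Y\in S$, let $F_t(X,Y)$ be the least cost of a $t$-period plan ending at $(X,Y)$, or $\infty$ if there is none. Thus $F_0(0,0)=0$, and all other entries of $F_0$ are infinite. Put

$$
H_t(X,Y):=\begin{cases}h_t^1(X-Y)+h_t^2(Y-D_t), & X\ge Y\ge D_t,\\ \infty, & \text{otherwise.}\end{cases}
$$

A $t$-period plan ending at $(X,Y)$ extends a $(t-1)$-period plan ending at some $(X',Y')$. Constraint (2a) restricts only $X'$, constraint (2b) restricts only $Y'$, and $H_t$ enforces (2c). Minimizing first over $X'$ and then over $Y'$ gives

$$
G_t(X,Y'):=\min_{X'\in S\cap[X-C_p,\,X]}\big\{F_{t-1}(X',Y')+c_t^1(X-X')\big\}, \tag{3a}
$$

$$
F_t(X,Y)=H_t(X,Y)+\min_{Y'\in S\cap[Y-C_r,\,Y]}\big\{G_t(X,Y')+c_t^2(Y-Y')\big\}. \tag{3b}
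$$

### 3.3. Computing an Optimal Solution

The algorithm fills the tables $G_t$ and $F_t$ for $t=1,\dots,T$ and returns $F_T(D_T,D_T)$.

The $T$-period plans ending at $(D_T,D_T)$ are exactly the points of $Q$ whose coordinates all lie in $S$. If $Q$ is nonempty, these include an optimal point by Lemma 1. The returned value is therefore the optimal cost, and it is $\infty$ exactly when the instance is infeasible. Tracing back the minimizers in (3) recovers an optimal plan.

**Theorem 1.** *The algorithm solves 2-ELS-PCTC, as defined in Section 1.1, in $O(T^9)$ time.*

*Proof.* Correctness was shown above. Appendix A counts the operations. ∎

**Remark 1.** The bound of Kulkarni and Bansal follows from the crudest count. Each of the $2T|S|^2$ table entries is a minimum of at most $|S|$ terms, and $|S|=O(T^3)$. This already gives $O(T^{10})$.

## 4. Exact Algorithm for Multiple Modules, Outsourcing, and More Echelons

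Consider $\mathcal P$ with echelons $e=1,\dots,L$ and demand only at the last one, so that $x_t^{L+1}:=d_t$ in (1a). Let $n:=\sum_e n_e$ be the number of modules, and let $\kappa_1,\dots,\kappa_K$ be their distinct finite capacities. The only new step is to let the modules act one after another within a period.

### 4.1. Cumulative Quantities and Extreme Points

Define concave shipping costs $c_t^{e,i}$ as in Section 3.1. Let $Z_t^e$ be the total received by echelon $e$ through period $t$, and let $Z_t^{L+1}$ stand for $D_t$. Put

$$Z_{t,i}^e:=Z_{t-1}^e+x_t^{e,1}+\dots+x_t^{e,i}.$$

We treat $Z_{t,0}^e$ as another name for the variable $Z_{t-1}^e$, and $Z_{t,n_e}^e$ as another name for $Z_t^e$. The feasible plans form the polytope given, for all $e$ and $i$, by

$$0\le Z_{t,i}^e-Z_{t,i-1}^e\le C^{e,i},\qquad t\in\mathcal T, \tag{4a}$$

$$Z_t^e-Z_t^{e+1}\ge0,\qquad t\in\mathcal T, \tag{4b}$$

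$$Z_t^e-D_t=0,\qquad t\in\{0,T\}. \tag{4c}$$

The objective charges $c_t^{e,i}$ on each difference in (4a) and $h_t^e$ on each difference in (4b). It is concave, so a feasible instance again has an optimal extreme point.

**Lemma 2.** *At every extreme point of (4), all variables belong to*

$$
S':=\Big\{D_u+\sum_{k=1}^K a_k\kappa_k:\ u\in\{0,\dots,T\},\ \ a_k\in\{-nT,\dots,nT\}\Big\}.
$$

*Proof.* Take the variables and $D_0,\dots,D_T$ as nodes, and join two nodes if a constraint of (4) on their difference holds with equality. As in Lemma 1, a component containing no $D_u$ could be shifted slightly in both directions. Hence every node is reached from some $D_u$ by a simple path. The value changes only along edges from (4a), and there are at most $nT$ of these. An infinite bound never holds with equality, so each nonzero change is $\pm\kappa_k$ for some $k$. ∎

### 4.2. Computing an Optimal Solution

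Keep a table $F$ indexed by vectors $z=(z_1,\dots,z_L)\in(S')^L$. Initially $F(0,\dots,0)=0$ and all other entries are infinite. For $t=1,\dots,T$, perform two steps.

**Step 1. Shipping.** For each echelon $e$, and for $i=1,\dots,n_e$ in order, replace $F$ by the table

$$
F^{\mathrm{new}}(z):=\min_{w\in S'\cap[z_e-C^{e,i},\,z_e]}\big\{F(z_1,\dots,z_{e-1},w,z_{e+1},\dots,z_L)+c_t^{e,i}(z_e-w)\big\}. \tag{5}
$$

**Step 2. Holding.** Put $z_{L+1}:=D_t$. If $z_1\ge\dots\ge z_{L+1}$, add $\sum_e h_t^e(z_e-z_{e+1})$ to $F(z)$. Otherwise set $F(z):=\infty$.

Update (5) assigns the variable $Z_{t,i}^e$, imposes its constraint (4a), and charges its shipping cost. Step 2 imposes (4b) and charges the holding costs. Among the variables assigned earlier, each update involves only the latest one in each echelon.

The following therefore holds after every update, by induction. The entry $F(z)$ is the least cost charged so far, over all assignments of values in $S'$ that start from zero, satisfy the constraints imposed so far, and have latest values $z$. By Lemma 2, the final entry $F(D_T,\dots,D_T)$ is the optimal cost, or $\infty$ if the instance is infeasible. Tracing back the minimizers gives an optimal plan.

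**Theorem 2.** *Fix the number $L$ of echelons and the number $n$ of modules. Under the assumptions of Section 1.1, with demand only at the last echelon and $K$ distinct finite capacities, the algorithm solves the problem in $O(T^{(L+1)(K+1)+1})$ time. If all modules are capacitated, it takes $O(T^{(L+1)(K+1)})$ time.*

*Proof.* Correctness was shown above. Appendix B counts the operations. ∎

**Corollary 1.** *Problems 2-ELS-PC2TC and 2-ELS-2PCTC can be solved in $O(T^{12})$ time, and 2-ELS-PCTC-O in $O(T^{10})$ time. The two-echelon problem with two arbitrary modules in each echelon can be solved in $O(T^{15})$ time.*

*Proof.* Apply Theorem 2 with $L=2$. In the first two problems, all modules are capacitated and $K\le3$. In the third, $K\le2$. In the last, either all modules are capacitated and $K\le4$, or some module is uncapacitated and $K\le3$. ∎

## 5. Concluding Remarks

In cumulative variables, serial lot-sizing with concave costs is a concave minimization problem over difference constraints. For a fixed number of modules with stationary capacities, this observation gives a polynomial list of candidate values and a direct recursion over them. It proves the four running-time theorems of Kulkarni and Bansal with smaller exponents.

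Their paper ends by asking about $L\ge3$ echelons with one stationary capacity in each. For fixed $L$, polynomial solvability already follows from Ahmed et al. (2016), with exponent $(2L+1)^2$. Theorem 2 gives exponent $(L+1)^2$. It does not give a polynomial bound when $L$ is part of the input.

We evaluated each minimum by enumeration to keep the proof short. A natural next step is to apply Monge matrix searching to (3) and (5), as Papadopoulos (2026) does for a single echelon.

## References

Ahmed S, He Q, Li S, Nemhauser GL (2016) On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. *SIAM Journal on Optimization* 26(4):2059–2079. The theorem number and bound quoted here are those of arXiv:1602.08515.

Bertelè U, Brioschi F (1972) *Nonserial Dynamic Programming* (Academic Press).

Clark AJ, Scarf H (1960) Optimal policies for a multi-echelon inventory problem. *Management Science* 6(4):475–490.

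Florian M, Klein M (1971) Deterministic production planning with concave costs and capacity constraints. *Management Science* 18(1):12–20.

Florian M, Lenstra JK, Rinnooy Kan AHG (1980) Deterministic production planning: Algorithms and complexity. *Management Science* 26(7):669–679.

Goisque G, Rapine C (2017) An efficient algorithm for the 2-level capacitated lot-sizing problem with identical capacities at both levels. *European Journal of Operational Research* 261(3):918–928.

Hwang HC, Ahn HS, Kaminsky P (2016) Algorithms for the two-stage production-capacitated lot-sizing problem. *Journal of Global Optimization* 65(4):777–799.

Kaminsky P, Simchi-Levi D (2003) Production and distribution lot sizing in a two stage supply chain. *IIE Transactions* 35(11):1065–1075.

Kırca Ö (1990) An efficient algorithm for the capacitated single item dynamic lot size problem. *European Journal of Operational Research* 45(1):15–24.

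Kulkarni K, Bansal M. Transportation and inventory planning in serial supply chain with heterogeneous capacitated vehicles. Preprint, Optimization Online, https://optimization-online.org/?p=21428. Journal version in *Management Science*, doi:10.1287/mnsc.2022.04106. All references here are to the preprint.

Mehiri EM, Absi N, Suzanne E (2026) Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Papadopoulos K (2026) Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277.

Sargut FZ, Romeijn HE (2007) Capacitated production and subcontracting in a serial supply chain. *IIE Transactions* 39(11):1031–1043.

van Hoesel S, Romeijn HE, Romero Morales D, Wagelmans APM (2005) Integrated lot sizing in serial supply chains with production capacities. *Management Science* 51(11):1706–1719.

Zangwill WI (1969) A backlogging model and a multi-echelon model of a dynamic economic lot size production system—a network approach. *Management Science* 15(9):506–527.

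## Appendices

### Appendix A: Running Time in Theorem 1

We have $|S|\le(T+1)(2T+1)^2=O(T^3)$. Sort $S$ and remove duplicates in $O(T^3\log T)$ time, and index the tables by positions in this list. The candidates in (3a) and (3b) are then found by scanning downward from $X$ and $Y$, respectively.

For fixed $u$ and $b$, the numbers $D_u+aC_p+bC_r$ are spaced $C_p$ apart, so at most two of them lie in $[X-C_p,X]$. The minimum in (3a) thus has at most $2(T+1)(2T+1)=O(T^2)$ terms. Fixing $u$ and $a$ gives the same bound for (3b).

There are $2T|S|^2=O(T^7)$ entries to compute, so the tables take $O(T^9)$ time. Tracing back the stored minimizers takes $O(T)$ further steps. ∎

### Appendix B: Running Time in Theorem 2

For fixed $n$, we have $|S'|\le(T+1)(2nT+1)^K=O(T^{K+1})$. Sort $S'$ as in Appendix A. The algorithm makes $(n+1)T$ updates to a table with $|S'|^L$ entries, and each entry takes $O(|S'|)$ time per update. The total is

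$$O(T|S'|^{L+1})=O(T^{(L+1)(K+1)+1}).$$

If all modules are capacitated, the interval in (5) has length $\kappa_k$ for some $k$. Once $u$ and all coefficients other than $a_k$ are fixed, at most two choices of $a_k$ give a level in this interval. Each minimum therefore has at most $2(T+1)(2nT+1)^{K-1}=O(T^K)$ terms, and the total falls to $O(T^{(L+1)(K+1)})$. ∎
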